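\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}

\def\Proof{\par\noindent{\bf Proof: }}
\def\Done{\hfill\rule{0.5em}{0.5em}}
\def\Res{[{\sf r}]}
\def\Cur{[{\sf cur}]}
\def\Cwc{[{\sf cwc}]}
\def\Spl{[{\sf spl}]}

\title{Halves in (Dual) Hoops Are Unique by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A half of an element $b$ of a hoop is a solution of the equation
$x = x \to b$. With the help of Prover9, Arthan and Oliva showed that an
element has at most one half, a fact needed for the algebraic semantics of
intuitionistic continuous logic. We prove their theorem, for arbitrary hoops,
by a short equational calculation: given two halves of $b$, three standard
identities rewrite either of them into an expression that is symmetric in
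the two.
\end{abstract}

\section{Introduction}\label{sec:introduction}

(A word on notation first. We use the dual conventions of \cite{halving}: the
monoid operation is written $+$ and its identity $0$ is the least element.
One may think of $x \to y$ as the amount by which $x$ falls short of $y$.)

Hoops go back to Bosbach's work of the 1960s \cite{bosbach} and owe their name
to B\"uchi and Owens \cite{BO}. The basic example is the interval $[0,1]$ of
truth values of {\L}ukasiewicz logic, with addition capped at $1$ and with
$x \to y = \max\{y - x, 0\}$. Continuous logic \cite{BYP} has a further
connective that divides truth values by two. Because of the cap, $b/2$ is not
in general the only solution of $x + x = b$ in $[0,1]$, but it is the only
solution of $x = x \to b$.

The main theorem of Arthan and Oliva \cite[Theorem 3]{halving} is that the
latter equation has at most one solution in every hoop. This makes halving
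well-defined on the term model of their intuitionistic continuous logic, and
so supplies the one difficult step in their completeness theorem. Their proof,
extracted from the output of Prover9, passes through nine intermediate claims.
A shorter proof, also found by Prover9, appears in \cite[Theorem 2]{coops} and
is the simplest earlier proof known to us. Both work by estimating one
solution against the other.

No such estimates are needed. If $a$ and $c$ are both solutions, then
rewriting with standard identities gives
\begin{equation}\label{eq:symmetric}
a \;=\; \bigl((a + c) \to b\bigr) + \bigl((a \vee c) \to b\bigr),
\end{equation}
where $a \vee c = a + (a \to c)$ is the least upper bound of $a$ and $c$. The
right-hand side is unchanged when $a$ and $c$ are exchanged, so $a = c$.

Section~\ref{sec:hoops} recalls the definitions and the identities we use.
Section~\ref{sec:proof} gives the proof. In Section~\ref{sec:earlier} we
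compare it with its predecessors, and Section~\ref{sec:final} records what
remains of it under weaker assumptions.

\section{Pocrims and Hoops}\label{sec:hoops}

\begin{Definition}
A {\em pocrim} is a commutative monoid $(M, 0, +)$ with a partial order $\ge$
and a binary operation $\to$, such that $0$ is the least element, $+$ is
monotonic, and the residuation law holds:
\[
x + y \ge z \quad\mbox{iff}\quad x \ge y \to z. \tag*{$\Res$}
\]
\end{Definition}

\begin{Definition}[B\"uchi \& Owens \cite{BO}]
A {\em hoop} is a pocrim in which $x \ge y$ implies that $x = y + z$ for
some $z$.
\end{Definition}

We do not assume that there is a greatest element. The following lemma lists
three standard laws (see \cite{BF,bosbach}): currying, commutativity of weak
conjunction, and a splitting law. The first two are among the usual equational
axioms for hoops. In $[0,1]$, the third reads
$y = \max\{y - x, 0\} + \min\{x, y\}$. We include the verification to keep the
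account self-contained.

\begin{Lemma}\label{lem:laws}
Every hoop satisfies the following identities:
\begin{align*}
(x + y) \to z &= y \to (x \to z), \tag*{$\Cur$}\\
x + (x \to y) &= y + (y \to x), \tag*{$\Cwc$}\\
y &= (x \to y) + ((x \to y) \to y). \tag*{$\Spl$}
\end{align*}
\end{Lemma}
\Proof
By $\Res$, each side of $\Cur$ is the least $w$ with $w + x + y \ge z$.

The element $u + (u \to v)$ lies above $u$ and, by $\Res$, above $v$. Any
other upper bound of $u$ and $v$ has the form $u + z$, and then
$z \ge u \to v$ by $\Res$. So $u + (u \to v)$ is the least upper bound
$u \vee v$. Now $\Cwc$ says that $x \vee y = y \vee x$, while $\Spl$ says that
$y = (x \to y) \vee y$. The latter holds because $y + x \ge y$, whence
$y \ge x \to y$ by $\Res$.
\Done

\section{The Proof}\label{sec:proof}

\begin{Theorem}[Arthan \& Oliva \cite{halving}]\label{thm:main}
Let $a$, $b$ and $c$ be elements of a hoop such that, ($i$), $a \to b = a$
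and, ($ii$), $c \to b = c$. Then $a = c$.
\end{Theorem}
\Proof
Put $d = (a + c) \to b = (c + a) \to b$. Applying $\Cur$ to these two
expressions and using ($i$) and ($ii$) respectively gives
$d = c \to a = a \to c$. Hence
\begin{align*}
a &= d + (d \to a)        \tag*{$\Spl$, $d = c \to a$}\\
  &= d + ((a + d) \to b)  \tag*{($i$), $\Cur$}\\
  &= d + ((c + d) \to b)  \tag*{$\Cwc$, $a \to c = d = c \to a$}\\
  &= d + (d \to c)        \tag*{$\Cur$, ($ii$)}\\
  &= c.                   \tag*{$\Spl$, $d = a \to c$}
\end{align*}
\Done

\vspace{2mm}

The first two lines of the display are equation~(\ref{eq:symmetric}), and the
last two are their mirror image.

To see why the calculation works, read it in $[0,1]$. There $\Spl$ cuts each
of $a$ and $c$ into its excess over the other and the common part
$\min\{a, c\}$. Currying shows that the two excesses are equal, and so
$a = c$. The only obstacle in a general hoop is that $(x \to y) \to y$, which
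stands in for the minimum, need not be symmetric in $x$ and $y$. For two
halves of $b$, however, a second use of currying turns it into
$(a \vee c) \to b$, which is symmetric.

\section{Earlier Work}\label{sec:earlier}

Two ingredients of the proof are already present in \cite[Lemma 2]{halving}.
The equation $c \to a = a \to c$ is claim (7) of that lemma. It is reached
there by way of $a + a = b$ and a succession of inequalities, using $\Cwc$;
as we have seen, it is immediate from currying and holds in any pocrim. The
sum $(a \to c) + ((a \to c) \to a)$ occurs in the proofs of claims (8) and
(9), where it serves to show that $a + c = b$. Our proof needs neither
$a + a = b$ nor $a + c = b$.

In \cite[Theorem 2]{coops}, uniqueness is deduced from two one-sided rules,
either of which would suffice. The rule with the more economical proof says
that $a \le a \to b$ and $c = c \to b$ imply $a \le c$. One first establishes
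the estimate $c + (a \to c) + a \ge b$. Residuating, using the hypothesis on
$a$ and residuating again gives $c \ge v$, where $v = (a \to c) \to a$. Then
$\Cwc$ gives $c = v + (v \to c)$. Since $v \le a$ and $\to$ is antimonotonic
in its first argument, $v \to c \ge a \to c$, and so
$c \ge v + (a \to c) \ge a$. For uniqueness one then needs the opposite
inequality and antisymmetry.

That argument has merits that ours does not share: it invokes $\Cwc$ only
once, and it yields a one-sided rule, which goes beyond
Theorem~\ref{thm:main} and which we do not reprove. What the present proof
removes is the whole sequence of estimates, and with it the need to find the
right auxiliary inequality to start from. Beyond the standard laws, it
consists of three rewriting steps,
\[
c \to a = d, \qquad a = d + (d \to a), \qquad d \to a = (a + d) \to b,
\]
and the observation that $a + c$ and $a \vee c$ are symmetric in $a$ and $c$.

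The symmetry exploited in the middle of the calculation is itself familiar.
The equation $d \to a = d \to c$ is a case of the well-known hoop identity
\[
(x \to y) \to (x \to z) = (y \to x) \to (y \to z),
\]
which combines $\Cur$ with $\Cwc$ (see \cite{BF,bosbach}). That negated
elements behave as they do in {\L}ukasiewicz logic is also the theme of
Glivenko theorems such as that of Cignoli and Torrens \cite{CT}, although we
use no such theorem.

\section{Final Remarks}\label{sec:final}

Given the identities of Lemma~\ref{lem:laws}, the proof of
Theorem~\ref{thm:main} makes no mention of the order or of $0$, never
reassociates a sum, and uses commutativity only to write $a + c = c + a$.
So, word for word, it proves the following. In any set with two binary
operations $+$ and $\to$ satisfying $\Cur$, $\Cwc$ and $\Spl$ as displayed
above, two solutions of $x = x \to b$ that commute under $+$ are equal.

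\end{document}
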